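# Weak Time Coupling Does Not Remove the Horizon: Worst-Case Parallel Lower Bounds for Markov Decision Processes with Few States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon Markov decision processes (MDPs) are usually solved one stage at a time. The weakly time-coupled approximation (WTCA) of Soheili, Nadarajah, and Yang lets all stages be updated at once, with an iteration bound that is independent of the horizon $T$ for a fixed discount factor $\gamma$. We show that this independence cannot survive as $\gamma$ approaches one, even for very small state spaces. We study time-inhomogeneous MDPs with $n$ states per stage, a terminal reward of zero or one, and large action sets accessed through greedy-action queries. Allow polynomially many queries per round and unlimited computation between rounds. For every $\alpha\in(0,1)$, estimating the optimal value within $1/4$ then requires $\min\{T,(nT)^{1/3}\}^{1-\alpha}$ rounds in the worst case, provided $T$ is large and $n$ exceeds a suitable power of $\log T$. Consequently, methods that solve WTCA using subgradients or sampled smoothed gradients need nearly $\min\{T,1/(1-\gamma)\}^{1/3}$ iterations, even when polylogarithmically many basis functions represent the value function exactly. For explicitly listed MDPs with two actions and polylogarithmically many states, we prove that constant accuracy is attainable in polylogarithmic parallel time with polynomial work if and only if $\mathsf{SC}\subseteq\mathsf{NC}$. Both results rest on a construction that uses the stage index as memory.

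## 1. Introduction

Option exercise, plant operation, and commodity storage are commonly modeled as finite-horizon Markov decision processes (MDPs; Puterman 2014). The cost of solving such a model is driven by the size of the state space and the number of stages $T$. Value function approximation reduces the first to a small number of weights per stage. The second limits the benefit of parallel hardware, because backward induction and least squares Monte Carlo (Longstaff and Schwartz 2001) cannot begin stage $t$ before finishing stage $t+1$.

Soheili et al. (2026) propose a way around this limit. Their weakly time-coupled approximation (WTCA) is a convex program in which each term involves the weights of only two adjacent stages. Their algorithm updates all stages simultaneously. It solves a version of WTCA with smoothing parameter $\sigma$ to accuracy $\epsilon$ in $\tilde{\mathcal O}\big((\epsilon\sigma(1-\gamma))^{-2}\big)$ iterations, where $\gamma$ is the discount factor. The horizon does not appear in this bound. However, when decision dates are refined over a fixed calendar period, $1/(1-\gamma)$ grows in proportion to $T$. It is therefore unclear whether horizon independence comes from weak coupling or from discounting.

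There are reasons to hope that a better algorithm would not need discounting. Bellman operators are convex, monotone, and nonexpansive, so they never amplify an error. Deterministic and linear-quadratic problems can be solved in parallel time polylogarithmic in $T$. Known lower bounds for parallel convex optimization use functions whose dimension is polynomial in the number of rounds, whereas a WTCA term has few variables. One might thus expect that an MDP with $n$ states per stage can be solved to constant accuracy in a number of rounds polynomial in $n$ and $\log T$.

We show that this expectation is false. Our main observation is that *the stage at which a policy enters a part of an MDP can store information that would otherwise have to be stored in the state*. Applied recursively, this allows an MDP with polylogarithmically many states to verify a computation of polynomial length.

The results are as follows.

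- **Lower Bound on Parallel Rounds.** We consider algorithms that access the stages through greedy-action queries and are otherwise unrestricted. With polynomially many queries per round, constant accuracy requires nearly $\min\{T,(nT)^{1/3}\}$ rounds once $n$ exceeds a suitable power of $\log T$ (Theorem 1).

- **Consequences for WTCA.** The hard instances can be written as WTCA models with polylogarithmically many basis functions and no approximation error. Methods that use polynomially many subgradients or sampled smoothed gradients per iteration need nearly $\min\{T,1/(1-\gamma)\}^{1/3}$ iterations on them (Corollary 1).

- **Hardness of Explicit Instances.** Every computation with polynomial time and polylogarithmic memory reduces to approximating the value of an explicitly listed MDP with two actions and polylogarithmically many states (Theorem 2). These MDPs can be parallelized if and only if all such computations can (Corollary 2).

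- **Error Reduction at Additive Cost in States.** Repeating a randomized verification to reduce its error ordinarily multiplies the number of states. We give a repetition scheme that only adds to it (Proposition 3).

These findings do not contradict the guarantee of Soheili et al. (2026). They show that a polynomial dependence on $1/(1-\gamma)$ cannot be removed in general. The instances are time-inhomogeneous and artificial, and we make no claim about particular applications. Theorem 1 is unconditional but needs large action sets. Theorem 2 needs only two actions, but it rules out algorithms only under a complexity assumption. We do not prove that the exponent $1/3$ is optimal.

Our work draws on three streams of research.

The first concerns the parallel complexity of dynamic programming. Papadimitriou and Tsitsiklis (1987) show that solving MDPs exactly is $\mathsf P$-complete and that deterministic problems are in $\mathsf{NC}$. Their reduction uses as many states as there are gates in the simulated circuit, so it does not separate the horizon from the state space. Särkkä and García-Fernández (2023) parallelize deterministic and linear-quadratic control over time. Chen and Goldberg (2018) approximate optimal stopping with a horizon-independent number of nested conditional expectations. To our knowledge, ours is the first lower bound on parallel rounds that is polynomial in the horizon for MDPs with polylogarithmically many states and constant accuracy.

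The second studies parallel convex optimization (Nemirovski 1994, Balkanski and Singer 2018, Bubeck et al. 2019, Diakonikolas and Guzmán 2019). The hard functions in these papers couple all their variables. The network lower bounds of Scaman et al. (2018) restrict communication, which we leave free. Dong et al. (2022) minimize sums of low-dimensional convex functions with a nearly optimal total number of subgradient queries. We bound the number of successive batches of queries when the terms form a chain.

The third is the theory of interactive proofs, from which we borrow several tools. A public-coin verifier with $\log_2 n$ bits of memory is an MDP with $n$ states (Condon 1991, Fortnow and Lund 1993). Checking a claim at a random point of a low-degree polynomial, and merging claims along a curve, are standard techniques (Lund et al. 1992, Goldwasser et al. 2015). Reingold et al. (2016) alternate between concatenating protocols and repairing a parameter that concatenation has degraded, as we do. In these protocols, the number of verifier states is at least a power of the number of sequential steps verified. Our new ingredient makes it polylogarithmic. Braverman et al. (2021) use recursive amplification with few states for the different task of detecting the bias of a coin. Finally, the sequential nature of iterated random functions is well known (see, e.g., Mahmoody et al. 2013), and we adapt that argument to our queries.

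Section 2 gives the model, Section 3 states the lower bounds, Section 4 presents the construction behind them, and Section 5 concludes. Proofs appear in the Electronic Companion.

## 2. Finite-Horizon Markov Decision Processes

An MDP has stages $t=0,\ldots,T-1$, state sets $\mathcal S_0,\ldots,\mathcal S_T$ of size at most $n$, and an initial state $s_0$. Each state $s\in\mathcal S_t$ with $t<T$ has a finite list of *candidate* actions. Candidate $a$ has a transition distribution $P_t(\cdot\mid s,a)$ on $\mathcal S_{t+1}$. A nonempty subset $\mathcal A_t(s)$ of the candidates is *feasible*. The only reward is a terminal reward $R:\mathcal S_T\to\{0,1\}$. The value functions satisfy $V_T=R$ and

$$
V_t(s)=\max_{a\in\mathcal A_t(s)}\ \sum_{s'}P_t(s'\mid s,a)\,V_{t+1}(s'). \tag{1}
$$

Thus $V_0(s_0)$ is the largest achievable probability of collecting the reward.

**Definition 1 (Queries and Rounds).** An algorithm is given the entire MDP except the feasible sets. A *query* names a stage, a state, and an ordering of that state's candidates, and it returns the first feasible action in the ordering. A *round* is a batch of at most $Q$ queries, chosen using the answers from earlier rounds. Randomization and computation between rounds are unrestricted.

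Ordering the candidates by their expected continuation value under any trial vector gives the corresponding Bellman update and greedy action. Placing a candidate first tests its feasibility. Adding independent Gumbel noise to the scores gives a draw from a softmax policy. Because computation is free, the algorithm may also evaluate known policies exactly, or solve the MDP formed by all actions found so far.

Backward induction uses $T$ rounds with $Q=n$. At the other extreme, work exponential in $n$ removes the need for successive rounds.

**Proposition 1.** *If $Q\ge nT(1+\lceil T/\epsilon\rceil)^n$, then one round suffices to compute $V_0(s_0)$ within $\epsilon$.*

The question is what can be achieved with a polynomial number of queries.

## 3. Limits of Weak Temporal Coupling

We state the main lower bound in §3.1, apply it to WTCA in §3.2, and turn to explicitly listed MDPs in §3.3.

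### 3.1. A Lower Bound on Parallel Rounds

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $T\ge4$, $Q\ge1$, and $n$ be integers with $\min\{n,T\}\ge(\log_2(TQ))^C$. Suppose a randomized algorithm makes at most $Q$ queries per round. Suppose also that it estimates $V_0(s_0)$ within $1/4$, with probability at least $2/3$, on every MDP with horizon $T$, at most $n$ states per stage, and at most $QT^2$ candidates per state. Then its worst-case number of rounds is at least*

$$
\min\{T,\ (nT)^{1/3}\}^{1-\alpha}.
$$

For $Q$ polynomial in $T$, polylogarithmically many states already force $T^{(1-\alpha)/3}$ rounds. No bound of the form $n^{\mathcal O(1)}T^{o(1)}$ is therefore possible. The theorem also allows $Q$ to be exponential in a small power of $\min\{n,T\}$. For $n\ge T^2$, it shows that backward induction is nearly optimal.

A large list of candidates is necessary for a result of this kind. With a short list, one round reveals the whole MDP and free computation does the rest.

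### 3.2. Implications for the Weakly Time-Coupled Approximation

WTCA applies to MDPs whose state has an endogenous part $x_t$ and an exogenous part $w_t$. The endogenous part moves deterministically to $h(x_t,a_t)$, and the exogenous part is unaffected by actions. Let $\hat V_t$ be a linear combination of $B$ basis functions with weight vector $\beta_t$, and let it be zero after the last stage. WTCA minimizes

$$
F(\beta)=\hat V_0(x_0,w_0)+\sum_t\gamma^t\,\mathbb E[\Delta_t(\beta;w_t)],
$$

where

$$
\Delta_t(\beta;w)=\max_{x,a}\Big\{r_t(x,w,a)+\gamma\,\mathbb E\big[\hat V_{t+1}(h(x,a),w_{t+1})\mid w_t=w\big]-\hat V_t(x,w)\Big\}. \tag{2}
$$

Each $\Delta_t$ is a maximum of affine functions of $(\beta_t,\beta_{t+1})$.

A *stage evaluation* at a chosen $(t,w,\beta)$ returns one of two things, at the algorithm's request:

- the value $\Delta_t(\beta;w)$ and a subgradient;
- one affine piece of (2), drawn from the softmax distribution at a chosen temperature.

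The slope of the drawn piece is an unbiased estimate of the gradient of the log-sum-exp smoothing of $\Delta_t$. The model thus includes the algorithm of Soheili et al. (2026) when its softmax averages are estimated by sampling. It does not include exact summation over all actions, which reads the entire feasibility table.

**Proposition 2.** *Take an MDP from §2 whose transitions are generated by independent noise variables with finite support, and let $\gamma\in(0,1]$. There is an MDP of the endogenous–exogenous form, with $T+1$ stages and $B\le n$ basis functions, such that:*

*(a) the basis functions represent its value function exactly, with weights in $[0,1]$, and $\min_\beta F(\beta)=\gamma^TV_0(s_0)$;*

*(b) a stage evaluation can be carried out in one round of $n$ queries, and $F(\beta)$ can be computed in one round of $nT$ queries.*

For a model with $T$ stages, define the effective horizon

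$$
H=\min\Big\{T-1,\ \Big\lfloor \frac{1}{10(1-\gamma)}\Big\rfloor\Big\},
$$

with $H=T-1$ when $\gamma=1$.

**Corollary 1.** *Fix $\alpha\in(0,1/3)$ and $c\ge1$. There is a constant $C$ such that the following holds whenever $H$ is sufficiently large. Some family of WTCA models, with at most $(\log H)^C$ basis functions per stage and no approximation error, requires at least $H^{1/3-\alpha}$ iterations in the worst case. This applies to every method that accesses the model through at most $H^c$ parallel stage evaluations per iteration and, with probability at least $2/3$, returns either $\min F$ within $1/4$ or weights whose objective is within $1/4$ of $\min F$.*

### 3.3. Explicit MDPs with Two Actions

We now give the algorithm the complete transition tables and charge it for computation. A *register program* has $k$ Boolean registers, initially zero, and a list of $D$ instructions. Each instruction overwrites one register with a Boolean function of two registers. The output is the final content of register 1.

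**Theorem 2.** *Fix an integer $m\ge2$ and reals $c\in[1,m)$ and $\alpha>0$. There are a constant $C$ and a logarithmic-space algorithm with the following property for all sufficiently large $D$. Given a register program with $D$ instructions and at most $(\log D)^c$ registers, the algorithm lists an MDP with two actions per state, at most $(\log D)^C$ states per stage, and horizon between $D$ and $D^{m+2+\alpha}$. The value of this MDP is $1$ if the program outputs $1$, and at most $1/10$ otherwise.*

Recall that $\mathsf{NC}$ contains the problems solvable in polylogarithmic parallel time with polynomial work. The class $\mathsf{SC}$ contains those solvable in polynomial time and polylogarithmic space simultaneously. Whether $\mathsf{SC}\subseteq\mathsf{NC}$ is open, and the inclusion is generally believed to fail.

**Corollary 2.** *Consider estimating $V_0(s_0)$ within $1/4$ for explicitly listed two-action MDPs whose probabilities are ratios of $\mathcal O(\log T)$-bit integers.*

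*(a) For this problem, the restriction to $n\le(\log T)^C$ is solvable in $\mathsf{NC}$ for every constant $C$ if and only if $\mathsf{SC}\subseteq\mathsf{NC}$.*

*(b) Suppose the problem is solvable with polynomial work in parallel time $n^{\mathcal O(1)}T^{\theta}$ for some $\theta<1/4$. Then there is $\delta>0$ such that, for each $c<2$, every register program with $D$ instructions and at most $(\log D)^c$ registers can be evaluated with polynomial work in parallel time $\mathcal O(D^{1-\delta})$.*

For comparison, a two-action MDP is a linear program with $\mathcal O(nT)$ constraints. An interior-point method solves it to constant accuracy in $\tilde{\mathcal O}(\sqrt{nT})$ Newton steps (Renegar 1988).

## 4. Verifying Long Computations with Few States

Both theorems encode a computation $z_l=g_l(z_{l-1})$, $l=1,\ldots,D$, on a finite set $\mathcal Z$ of *configurations*. A configuration is too large to be a state. Instead, the state holds a short claim about it. The decision-maker starts with a claim about $z_D$, exchanges it for claims about earlier configurations, and is paid if the final claim about $z_0$ is true. We formalize one exchange in §4.1 and control the accumulation of error in §4.2.

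### 4.1. Claims and Checks

Let $\mathcal C$ be a set of $N$ *claims*, each of which is true or false for each configuration. A pair in $\mathcal C^2$ is *true* if both entries are true, and *false* otherwise.

A *segment* is a block of MDP stages whose first and last state sets are $\mathcal C^2\cup\{\bot\}$. The state $\bot$ is absorbing and belongs to every stage. The *length* of a segment is its number of stages. Its *width* is the largest number of states other than $\bot$ in any of its state sets.

**Definition 2 (Verification).** A segment *verifies* $g:\mathcal Z\to\mathcal Z$ *with error* $\lambda$ if the following hold for every $z\in\mathcal Z$.

1. From each pair that is true for $g(z)$, some policy ends with probability one at a pair that is true for $z$.
2. From each pair that is false for $g(z)$, every policy ends at a pair that is true for $z$ with probability at most $\lambda$.

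A *$\rho$-check* for $g$ is a one-stage segment that satisfies condition 1 and the following stronger form of condition 2. From a pair that is false for $g(z)$, each feasible action leads either to $\bot$ or to a pair whose entries are independent, each being true for $z$ with probability at most $\rho$.

A $\rho$-check has error $\rho^2$. We will construct checks for which $1/\rho$ is a power of $N$. Errors add when segments are concatenated, so direct concatenation verifies only polynomially many steps in $N$. To go further, we must reduce the error repeatedly without multiplying the width each time.

### 4.2. Error Reduction with Time Slots

The error can be roughly squared by converting the two claims of a pair separately. While one claim is being converted, the other must be remembered. Keeping it in the state multiplies the width by $N$.

Alternatively, we can divide time into $N$ slots, one for each possible remembered claim. A pair waits for the slot that corresponds to its remembered claim and then enters the conversion without that claim. When the conversion ends, the claim is read back from the index of the slot. All slots reuse the same states.

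**Proposition 3.** *Suppose the identity map has a $\rho$-check, and a segment of length $\ell$ and width $W$ verifies $g$ with error $\lambda$. Then $g$ is verified with error $(\lambda+2\rho)^2$ by each of the following:*

*(a) a segment of length $2\ell+5$ and width at most $NW$;*

*(b) a segment of length $2N(\ell+2)+1$ and width at most $W+2N^2$.*

Alternating concatenation with error reduction gives the main construction.

**Proposition 4.** *Let $b\ge2$ and $i,j\ge0$ be integers with $9b\rho\le1$, and put $D=b^{i+j}$. Suppose the identity and the maps $g_1,\ldots,g_D$ have $\rho$-checks. Then $g_D\circ\cdots\circ g_1$ is verified with error $9\rho^2<1/10$ by a segment with*

$$
\text{length}\le(7b)^{i+j}N^i,\qquad \text{width}\le(2i+1)N^{2+j}.
$$

*At each state, this segment either makes a forced move or runs one of the given checks.*

The checks used for Theorem 1 have $N=q^2$ claims and $\rho$ close to $1/q$, where $q$ is the size of a finite field. Each level of the recursion then multiplies the number of verified steps by about $q$. It multiplies the product of length and width by about $q^3$. This is the source of the cube root.

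## 5. Conclusion

Weak temporal coupling allows the stages of an MDP to be processed simultaneously, but it does not by itself make the number of iterations independent of the horizon. In the query model, time-inhomogeneous MDPs with polylogarithmically many states require nearly $T^{1/3}$ rounds at constant accuracy. Explicit instances with two actions are as hard to parallelize as general polynomial-time computation with polylogarithmic memory. Horizon-independent guarantees must therefore rely on further structure, such as discounting, mixing, or the form of an optimal stopping problem. The optimal exponent and the case of time-homogeneous transitions remain open.

---

# Electronic Companion

§EC.1 proves the two construction results of §4. §EC.2 proves the query bounds, §EC.3 transfers the lower bound to WTCA, and §EC.4 treats explicit instances. Policies may be randomized and history dependent throughout.

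## EC.1. Concatenation and Error Reduction

Suppose $G'$ verifies $g'$ with error $\lambda'$ and $G$ verifies $g$ with error $\lambda$. Then $G'$ followed by $G$ verifies $g'\circ g$ with error $\lambda'+\lambda$. Condition 1 of Definition 2 is immediate. For condition 2, a run from a false pair can end at a true pair in only two ways. Either the intermediate pair is true for $g(z)$, which has probability at most $\lambda'$, or it is false and $G$ turns it into a true pair, which has probability at most $\lambda$.

**Proof of Proposition 3.** Let $G$ be the given segment, and fix $z\in\mathcal Z$.

*Converting a single claim.* Define a *converter* with $\ell+2$ stages. From a claim $c$, it moves to the pair $(c,c)$ and runs $G$. It then runs the identity check and keeps only the first entry of the result. Its width is at most $W$.

If $c$ is true for $g(z)$, some policy produces a claim true for $z$ with probability one. If $c$ is false for $g(z)$, every policy produces a claim true for $z$ with probability at most $\lambda+\rho$.

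*Part (a).* First run the identity check, obtaining a pair $(c_1,c_2)$. In a first pass, convert $c_1$ into $c_1'$ while keeping $c_2$ in the state. In a second pass, convert $c_2$ into $c_2'$ while keeping $c_1'$ in the state. The final pair is $(c_1',c_2')$. A run that reaches $\bot$ stays there. The length is $1+2(\ell+2)$ and the width is at most $NW$. Condition 1 holds because it holds at each step.

Now suppose the initial pair is false for $g(z)$. Condition on an action in the opening identity check that does not lead to $\bot$. Let $I_1$ and $I_2$ indicate that $c_1$ and $c_2$ are true for $g(z)$. These indicators are independent, and each has mean at most $\rho$.

Given the history before the first pass, $c_1'$ is true for $z$ with probability at most $I_1+\lambda+\rho$. Given the history before the second pass, $c_2'$ is true for $z$ with probability at most $I_2+\lambda+\rho$. Both are therefore true with probability at most

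$$
\mathbb E\big[(I_1+\lambda+\rho)(I_2+\lambda+\rho)\big]\le(\lambda+2\rho)^2. \tag{EC.1}
$$

*Part (b).* Keep the opening identity check and implement each pass differently. In a pass, call the claim to be converted *active* and the other claim *carried*. Divide the pass into $N$ consecutive slots of length $\ell+2$, indexed by $e\in\mathcal C$. The states are *waiting* pairs, *finished* pairs, and one copy of the converter's states. At the start of the pass, every pair is waiting. Transitions in slot $e$ are as follows.

- At the first stage, a waiting pair with carried claim $e$ and active claim $c$ moves to the converter state $(c,c)$.
- Converter states evolve as in the converter, except that an output $c'$ at the last stage is replaced by the finished pair with active claim $c'$ and carried claim $e$.
- All other waiting pairs and all finished pairs stay where they are.

Waiting pairs whose slot has passed are dropped from the state sets. After the last slot, only finished pairs and $\bot$ remain. They form the initial states of the next pass, or the final states of the segment.

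In each pass, a run that is not already at $\bot$ enters the converter exactly once. Unless it reaches $\bot$, it leaves in the same slot and recovers its carried claim unchanged. Its other moves are forced. Hence condition 1 and the argument for (EC.1) apply as in part (a). The length is $1+2N(\ell+2)$ and the width is at most $W+2N^2$. ∎

**Proof of Proposition 4.** At level zero, use the checks. They have length one, width $N^2$, and error at most $9\rho^2$.

To form a segment at the next level, concatenate the segments for $b$ consecutive blocks of maps, placing later maps first. The error is at most $9b\rho^2\le\rho$. Proposition 3 reduces it to $(3\rho)^2=9\rho^2$. Use part (b) at the first $i$ levels and part (a) at the remaining $j$ levels.

A level of type (b) changes a length $\ell$ into $2N(b\ell+2)+1\le7bN\ell$ and adds at most $2N^2$ to the width. A level of type (a) changes $\ell$ into $2b\ell+5\le7b\ell$ and multiplies the width by at most $N$. These give the stated bounds.

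Both operations introduce only forced moves and identity checks. Finally, $b\ge2$ implies $\rho\le1/18$, so $9\rho^2<1/10$. ∎

## EC.2. Bounds on Parallel Rounds

**Proof of Proposition 1.** Take the grid of mesh $1/\lceil T/\epsilon\rceil$ in $[0,1]^n$. In one round, obtain the Bellman update of every grid vector at every stage and state. Then run backward induction, rounding to the grid after each stage. The update (1) maps the unit cube into itself and is nonexpansive in the maximum norm. The total error is therefore at most $T/\lceil T/\epsilon\rceil\le\epsilon$. ∎

**Proof of Theorem 1.**

*Parameters.* Put $L=\log_2(TQ)\ge2$. Let $q$ be the least power of two with $q\ge(72L)^{2/\alpha}$, and set

$$
d=\lceil\log_q(8TQ)\rceil+2,\qquad \rho=\frac dq,\qquad b=\Big\lfloor\frac q{9d}\Big\rfloor .
$$

Since $d\le L+6\le4L$, we have

$$
b\ge\frac q{18d}\ge q^{1-\alpha/2}\ge2,\qquad 7b\le q,\qquad 9b\rho\le1.
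$$

Also $q\le2(72L)^{2/\alpha}\le L^{1+16/\alpha}$. With $C=(24/\alpha)(1+16/\alpha)$, the hypothesis of the theorem gives

$$
\min\{n,T\}\ge q^{24/\alpha}. \tag{EC.2}
$$

*The checks.* Let $\mathcal Z$ be the set of polynomials of degree less than $d$ over the field $\mathbb F_q$. A claim is an element $(\tau,u)$ of $\mathbb F_q^2$, and it is true for $z$ if $z(\tau)=u$. Thus $N=q^2$.

Every map $g:\mathcal Z\to\mathcal Z$ has the following $\rho$-check. At any pair, the candidates are the polynomials $y\in\mathcal Z$ and one action that is always feasible and leads to $\bot$. Candidate $y$ leads to

$$
\big((\tau,y(\tau)),\ (\tau',y(\tau'))\big),
$$

where $\tau$ and $\tau'$ are independent and uniform on $\mathbb F_q$. It is feasible exactly when the current pair is true for $g(y)$.

If the current pair is true for $g(z)$, then $y=z$ is feasible and leads to a pair true for $z$. If it is false for $g(z)$, every feasible $y$ differs from $z$ and so agrees with $z$ at fewer than $d$ points. This proves the two required properties. Only feasibility depends on $g$. By (EC.2), the number of candidates is $q^d+1\le8TQq^3+1\le QT^2$.

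*Size of the segment.* Define

$$
i_0=\lfloor\log_q(T-1)\rfloor,\qquad j=\min\big\{i_0,\ \lfloor\tfrac12\log_qn\rfloor-3\big\},\qquad i=\lfloor(i_0-j)/3\rfloor .
$$

These integers are nonnegative by (EC.2). Put $D=b^{i+j}$. The segment of Proposition 4 has length at most $q^{3i+j}\le T-1$, and in particular $D\le T$. Because $i\le L$, its number of states per stage is at most

$$
(2i+1)q^{4+2j}+1\le q^{6+2j}\le n.
$$

Let $M=\min\{T,(nT)^{1/3}\}$. We have $q^{i_0}\ge T/q$ and $q^{2j}\ge\min\{T^2,n\}/q^8$. Together with $3(i+j)\ge i_0+2j-2$, these give $q^{3(i+j)}\ge M^3/q^{11}$. Moreover, $M\ge T^{1/3}\ge q^{8/\alpha}$ by (EC.2). Hence $q^{i+j}\ge M/q^4\ge M^{1-\alpha/2}$, and

$$
D\ge\big(q^{i+j}\big)^{1-\alpha/2}\ge M^{1-\alpha}.
$$

It remains to show that $D-1$ rounds do not suffice.

*A random instance.* Let $z_0$ be the zero polynomial. Draw $z_1,\ldots,z_D$ uniformly from $\mathcal Z$, and draw $\tilde g_1,\ldots,\tilde g_D$ uniformly from the set of all maps $\mathcal Z\to\mathcal Z$, all independently. Let $g_l$ agree with $\tilde g_l$ except that $g_l(z_{l-1})=z_l$.

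Fix $\mathcal U\subset\mathbb F_q$ with $|\mathcal U|=q/2$. At stage zero, the decision-maker chooses $u\in\mathcal U$ and moves to the pair $((0,u),(0,u))$. The segment for $g_D\circ\cdots\circ g_1$ follows, and idle stages extend the horizon to $T$. The terminal reward is one exactly at the pairs that are true for $z_0$.

By Proposition 4, the value is one if $z_D(0)\in\mathcal U$ and less than $1/10$ otherwise. An estimate within $1/4$ therefore decides whether $z_D(0)\in\mathcal U$. The information initially given to the algorithm is the same for every instance.

*A simulated run.* Fix the random choices of an algorithm that uses at most $D-1$ rounds. Compare its real run with a simulated run, subject to the same limits on rounds and queries. In round $r$ of the simulated run, a query at a check for $g_l$ is answered using $g_l$ if $l\le r$, and using $\tilde g_l$ if $l>r$. All other queries have answers that do not depend on the instance.

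The simulated answers through round $r$ are functions of $\tilde g_1,\ldots,\tilde g_D$ and $z_1,\ldots,z_r$. The simulated output is thus independent of $z_D$. It decides correctly whether $z_D(0)\in\mathcal U$ with probability at most $1/2$.

Consider a query with $l>r$. If its pair asserts two different values at the same point, no polynomial is feasible and the query is answered without inspecting $\tilde g_l$. Otherwise, answer it by scanning the ordering and inspecting $\tilde g_l(y)$ for each candidate $y$ until a feasible action is reached. Let $Y_l$ be the set of arguments at which $\tilde g_l$ is inspected in rounds $r<l$.

If $z_{l-1}\notin Y_l$ for every $l$, each scan gives the same answer with $g_l$ in place of $\tilde g_l$. By induction on the round, the real and simulated runs then coincide.

*The runs rarely differ.* The set $Y_1$ is empty. For $l\ge2$, the queries in rounds $r<l$ depend only on the answers through round $l-2$. Hence $Y_l$ is a function of $\tilde g_1,\ldots,\tilde g_D$ and $z_1,\ldots,z_{l-2}$, and it is independent of $z_{l-1}$. Therefore

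$$
\mathbb P(z_{l-1}\in Y_l)=q^{-d}\,\mathbb E|Y_l|.
$$

To bound these expectations, process the queries one at a time, in order of their rounds. When an entry of $\tilde g_l$ is first inspected in a round $r<l$, its value is uniform on $\mathcal Z$ and independent of all earlier answers and inspections. Since $d\ge2$, a uniform polynomial satisfies any two noncontradictory claims with probability at least $q^{-2}$. Each first inspection therefore ends its scan with conditional probability at least $q^{-2}$.

There are at most $DQ$ scans, and the number of first inspections is $\sum_l|Y_l|$. It follows that $q^{-2}\sum_l\mathbb E|Y_l|\le DQ$. Consequently,

$$
\mathbb P(\text{the runs differ})\le DQ\,q^{2-d}\le\frac{DQ}{8TQ}\le\frac18 .
$$

The real run is thus correct with probability at most $5/8$. Averaging over the algorithm's random choices preserves this bound. On some instance, its success probability is therefore less than $2/3$. ∎

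## EC.3. Reduction to WTCA

**Proof of Proposition 2.** Write the original transitions as $s_{t+1}=\chi_t(s_t,a_t,w_{t+1})$, where the variables $w_t$ are independent. They form the exogenous process of the new model.

For $t\ge1$, an endogenous state $x_t$ is a pair consisting of a state in $\mathcal S_{t-1}$ and one of its candidates. Define $S_t(x_t,w_t)=\chi_{t-1}(x_t,w_t)$. At stage zero there is a single state, with $S_0=s_0$.

At a stage $t<T$, an action is any pair $(s,a)$ with $s\in\mathcal S_t$ and $a$ a candidate at $s$. This pair becomes the next endogenous state. Call the action *regular* if $s=S_t(x_t,w_t)$ and $a\in\mathcal A_t(s)$. Regular actions earn zero and all others earn $-1$. At stage $T$, a single action earns $R(S_T(x_T,w_T))$. The basis functions at stage $t$ are the indicators of $\{S_t(x_t,w_t)=s\}$ for $s\in\mathcal S_t$.

*Part (a).* By backward induction, the new value function is $\gamma^{T-t}V_t(S_t(x_t,w_t))$. Indeed, regular actions reproduce (1) and have nonnegative value, while any other action has value at most $-1+1=0$. The weights $\beta_t=\gamma^{T-t}V_t$ represent this function and make every $\Delta_t$ zero. At these weights, $F=\gamma^TV_0(s_0)$.

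For arbitrary weights, $\Delta_t(\beta;w_t)$ is at least the expression in braces in (2), evaluated at the state and action of an optimal policy. Multiply by $\gamma^t$, take expectations, and sum over $t$. The approximate values telescope, giving $F(\beta)\ge\gamma^TV_0(s_0)$.

*Part (b).* Stage $T$ requires no query, so fix $t<T$, $w$, and $\beta$. Let $U(x,s,a)$ be the expression in braces in (2) with the reward omitted. This function is known without queries, and

$$
\Delta_t(\beta;w)=\max\Big\{\max_{\text{regular }(x,s,a)}U(x,s,a),\ \ \max_{\text{all }(x,s,a)}U(x,s,a)-1\Big\}. \tag{EC.3}
$$

To find the first inner maximum, make one query for each $s$ that equals $S_t(x,w)$ for some $x$. Order its candidates by decreasing

$$
\max\{U(x,s,a):S_t(x,w)=s\}.
$$

The second inner maximum needs no query. If the second term of (EC.3) strictly exceeds the first, its maximizer cannot be regular. In either case we obtain a maximizing affine piece of (2), and hence the value and a subgradient.

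The same argument works after arbitrary known numbers are added to the entries of $U$. Adding independent standard Gumbel variables multiplied by $\sigma$ makes the maximizing piece an exact draw from the softmax distribution at temperature $\sigma$.

Finally, without added noise, the ordering at $s$ is by $\sum_{s'}P_t(s'\mid s,a)\beta_{t+1}(s')$ and does not depend on $w$. One query for each stage and state therefore determines $F(\beta)$. ∎

**Proof of Corollary 1.** Use the instances from the proof of Theorem 1, with horizon $H$, query budget $Q=\lceil H^{c+1}\rceil$, and the least admissible $n$. This $n$ is polylogarithmic in $H$, and the theorem's hypothesis holds for large $H$. The transitions of these instances are generated by independent uniform elements of $\mathbb F_q^2$.

Apply Proposition 2, and append zero-reward stages with a single state and a constant basis function until there are $T$ stages. Since $\gamma^H\ge1-H(1-\gamma)\ge9/10$, the optimal WTCA value is either at least $9/10$ or at most $1/10$. An estimate within $1/4$ distinguishes the two cases.

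One iteration of the method can be carried out in one round of $nH^c\le Q$ queries. If the method returns weights, one further round evaluates their objective and yields such an estimate. By the proof of Theorem 1, the number of iterations is at least $H^{(1-\alpha)/3}-1$. This exceeds $H^{1/3-\alpha}$ for large $H$. ∎

## EC.4. Explicit Instances

**Proof of Theorem 2.** Let $k$ be the number of registers, and put $h=\lceil k^{1/m}\rceil$ and $L=\lceil\log_2D\rceil$. Fix an integer $e>2$ with

$$
\frac{m+2}{1-2/e}<m+2+\frac\alpha2 .
$$

Choose a prime $q\in[L^e,2L^e]$, and set $\rho=4mh/q$ and $b=\lfloor1/(9\rho)\rfloor$. Since $h\le L$, for large $D$ we have $b\ge q^{1-2/e}\ge2$ and $7b\le q$.

*Claims.* Let $\mathcal Z=\{0,1\}^k$. Assign to each register $a$ a distinct point $p_a\in\{0,\ldots,h-1\}^m\subset\mathbb F_q^m$. Let $\delta_a$ be the polynomial of degree less than $h$ in each variable that equals one at $p_a$ and zero elsewhere on this grid. Encode a configuration $z$ as

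$$
\hat z=\sum_a z(a)\,\delta_a .
$$

A claim $(p,u)\in\mathbb F_q^m\times\mathbb F_q$ is true for $z$ if $\hat z(p)=u$. Thus $N=q^{m+1}$.

*The checks.* Let $g$ be the instruction $z(a)\leftarrow\psi(z(a'),z(a''))$. The identity is a special case. At the pair $((p,u),(p',u'))$, one action leads to $\bot$. Every other candidate consists of bits $v,v',v''$ and a univariate polynomial $f$ of degree less than $4mh$.

With $\eta=\psi(v',v'')-v$, form the five claims

$$
(p,\ u-\eta\,\delta_a(p)),\quad (p',\ u'-\eta\,\delta_a(p')),\quad (p_a,v),\quad (p_{a'},v'),\quad (p_{a''},v''). \tag{EC.4}
$$

If the last three are true for $z$, then $\widehat{g(z)}=\hat z+\eta\,\delta_a$. Hence all five are true for $z$ exactly when the bits are correct and the current pair is true for $g(z)$.

Let $\Gamma:\mathbb F_q\to\mathbb F_q^m$ be the curve of degree at most four that passes through the five points of (EC.4) at the arguments $1,\ldots,5$. The candidate is feasible if $f(1),\ldots,f(5)$ equal the five asserted values. It leads to

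$$
\big((\Gamma(\tau),f(\tau)),\ (\Gamma(\tau'),f(\tau'))\big),
$$

where $\tau$ and $\tau'$ are independent and uniform on $\mathbb F_q$.

The polynomial $\hat z\circ\Gamma$ has degree less than $4mh$. If the current pair is true for $g(z)$, the correct bits together with $f=\hat z\circ\Gamma$ are feasible and lead to a true pair. If the current pair is false, some claim in (EC.4) is false, so every feasible $f$ differs from $\hat z\circ\Gamma$. The two polynomials then agree at fewer than $4mh$ arguments. This is therefore a $\rho$-check.

The number of candidates is $A=8q^{4mh}+1$. Because $c<m$, we have $\log A=\mathcal O(L^{c/m}\log L)$, so $A=D^{o(1)}$.

*Assembly.* Pad the program with identity instructions to length $b^i$, where $D\le b^i<bD$. Apply Proposition 4 with $j=0$. The width is at most $(2i+1)q^{2m+2}$, which is polylogarithmic in $D$. The length is at least $D$ and at most

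$$
q^{(m+2)i}\le(bD)^{(m+2)/(1-2/e)}\le D^{m+2+\alpha/2}
$$

for large $D$.

Start at the pair $((p_1,1),(p_1,1))$, and pay one at the final pairs that are true for the zero configuration. The value is one if the program outputs one, and less than $1/10$ otherwise.

*Two actions.* Replace each stage by $A$ stages. Their states are an undecided copy of the original stage's states and a decided copy of the next stage's states. At the $l$th new stage, an undecided state may either wait or take its $l$th candidate. Taking a feasible candidate moves it to a decided state with the original probabilities. Taking an infeasible or nonexistent candidate leads to $\bot$, as does waiting at the last new stage. Both actions leave a decided state unchanged.

Since $\bot$ has value zero, this replacement preserves the optimal value. It at most doubles the number of states. It multiplies the horizon by $A$, which is at most $D^{\alpha/2}$ for large $D$.

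*Space used by the reduction.* All segments at the same level have the same length. Repeated division of a stage index therefore identifies the pass, slot, and block at each level, and finally the instruction and candidate being processed. A state is described by a level, a constant number of flags, and a pair of claims. Its transition depends on the slots at a constant number of levels and on at most one check. Indices, states, and candidates all have $\mathcal O(\log D)$ bits. Each transition probability is a multiple of $q^{-2}$ and is obtained by enumerating $(\tau,\tau')$. The tables can thus be listed in logarithmic space. ∎

**Proof of Corollary 2.**

*Part (a).* Backward induction with values rounded to $\mathcal O(\log T)$ bits achieves any constant accuracy. It stores only two value vectors at a time. For polylogarithmic $n$, each bit of its output is therefore computable in $\mathsf{SC}$. This proves that $\mathsf{SC}\subseteq\mathsf{NC}$ is sufficient.

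Conversely, a computation in $\mathsf{SC}$ on a given input can be converted in logarithmic space into a register program of polynomial length with polylogarithmically many registers (Pippenger 1979). The registers hold the work tape, control state, and head positions. To simulate one step, the program runs through the input positions to load the bit under the input head, and then applies the machine's transition rule.

Apply Theorem 2 with $m$ larger than the exponent in the number of registers. Since $T\ge D$, the resulting MDP has at most $(\log T)^C$ states per stage. Comparing an estimate of its value with $1/2$ decides the computation. Logarithmic-space reductions are in $\mathsf{NC}$, so $\mathsf{SC}\subseteq\mathsf{NC}$ follows.

*Part (b).* We may assume $\theta\ge0$ and $c\ge1$. Apply Theorem 2 with $m=2$ and with $\alpha>0$ so small that $(4+\alpha)\theta<1$. The reduction takes polylogarithmic parallel time. The assumed algorithm then takes parallel time $D^{(4+\alpha)\theta}(\log D)^{\mathcal O(1)}$. Any positive $\delta<1-(4+\alpha)\theta$ has the required property. ∎
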